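\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Gph}{Gph}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{The Critical Smoothness for Process Lagrange Multipliers without Nondegeneracy}}
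\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'ia-Casta\~no and Melguizo-Padial obtained closed convex processes as Lagrange multipliers of nonconvex vector programs from three hypotheses: a Lipschitz condition on the value map, a bounded base of the ordering cone, and nondegeneracy of the optimal value. We determine how much smoothness can replace the last two. We consider single-valued $C^1$ programs on bounded subsets of Banach spaces. They have a Lipschitz objective, an error bound, and a compact feasible set on which the derivative of the equality constraint is onto with $k$-dimensional kernel. The first derivatives of the data are assumed to be of class $C^s$ along the constraint manifold.

For objectives in $\ell_p$ or $L_p[0,1]$, $1<p<\infty$, all such programs have multipliers at all nondominated points if and only if $s>k/p$. For $p=1$, no smoothness beyond $C^1$ is needed. For all closed pointed generating cones at once, the exact condition is $s\ge k$, and requiring a bounded base does not lower it.

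When $2\le p<\infty$, the counterexample at the threshold has data of class $C^{1+k/p}$ on the whole of $\R^k\times\ell_1$. For these $p$ and constraints with values in $L_q[0,1]$, $1<q<\infty$, we show that the critical value of $s$ is $k\max\{0,1/p-1/q\}$, without deciding that endpoint.
\end{abstract}

\section{Introduction}

A global Lagrange multiplier removes a constraint from an optimization problem and preserves a given optimal value. For nonconvex problems a linear multiplier is usually not available. Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} use instead a closed convex process, that is, a set-valued map whose graph is a closed convex cone. Their existence result \cite[Theorem~4.9]{GM} has three hypotheses. The map $V$ that assigns to each right-hand side its set of attainable values is Lipschitzian at $0$. The ordering cone $Y_+$ has a bounded base. Finally, the optimal value $y_0$ is nondegenerate: $V(0)-y_0$ meets some uniform conic neighborhood of $-Y_+$ at most at the origin.

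The first hypothesis follows from an error bound when the objective is Lipschitz. The second excludes the usual order of $\ell_p$ and $L_p$ for $1<p<\infty$. The third is a strong form of proper efficiency, which can fail for polynomial data. For solid cones the first hypothesis already gives a multiplier, by the classical penalty argument. We ask what happens for other cones: if the program is smooth and its constraint is regular, can the last two hypotheses be dropped?

\subsection{Motivation and main contributions}

We answer this question for regular programs of dimension $k$. These are single-valued programs with an error bound and a compact feasible set, cut out by a submersion with $k$-dimensional kernel (Assumption~\ref{ass}). The model is a uniquely solvable state equation that depends on $k$ design parameters, with a function-valued objective ordered pointwise. Such a program has \emph{order} $s$ if the first derivatives of its data are of class $C^s$ along the constraint manifold. Data of class $C^{1+s}$ give order $s$.

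Theorem~\ref{thm:main} lists the exact conditions under which every regular program of dimension $k$ and order $s$, with constraints in an arbitrary Banach space, has a multiplier at every nondominated point.
\begin{center}
\begin{tabular}{ll}
\hline
Objective space & Necessary and sufficient order\\
\hline
$\ell_p$ or $L_p[0,1]$, $1<p<\infty$ & $s>k/p$\\
$\ell_1$ or $L_1[0,1]$ & $s\ge0$\\
all closed pointed generating cones & $s\ge k$\\
all such cones with a bounded base & $s\ge k$\\
\hline
\end{tabular}
\end{center}
The threshold in the first line is the Sobolev exponent. It increases to $k$ as $p$ decreases to $1$, and then disappears at $p=1$.

The main construction is the counterexample at $s=k/p$. For $2\le p<\infty$ it is of class $C^{1+k/p}$ in all variables. For instance, regular $C^2$ programs with values in $\ell_2$ always have multipliers when $k=1$, and may have none when $k=2$. Since $k$ is arbitrary, no fixed finite degree of smoothness allows nondegeneracy to be deleted from \cite[Theorem~4.9]{GM}, even if the other two hypotheses are kept.

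\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes the notation and lists the known results that we use. Section~\ref{sec:problem} describes the programs and states the main theorem. The existence assertions are proved in Section~\ref{sec:existence}, and the counterexamples are built in Section~\ref{sec:counter}. Section~\ref{sec:Lq} applies both methods to constraints with values in $L_q$.

\subsection{Relation to prior work}

Process multipliers were introduced for convex programs in \cite{GMa,GMb}. The definition used here is that of \cite{GM}. Our existence theorems concern a smaller class of programs than \cite{GM}, which allows nonsmooth and set-valued data. Within that class they need neither a bounded base nor nondegeneracy.

For scalar problems, exact penalization by a norm is equivalent to calmness \cite{Burke}; see \cite{GMc} for a recent treatment by conjugation. A vector version of this equivalence is given in \cite{HTY}. Ye's exact penalty principle \cite{Ye}, later generalized in \cite{CM}, bounds the increments of the objective in the order by multiples of one fixed vector. For a nonsolid cone, smoothness does not give such a bound, as the identity map of $\ell_2$ shows. The multiplier rules of \cite{ZN,DDT} are first-order necessary conditions, whereas the question here is global. We know of no earlier smoothness threshold for the existence of process multipliers.

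Several of our tools are classical. Lemma~\ref{lem:chain} is the dyadic chaining argument behind Kolmogorov's continuity theorem and the Sobolev embedding. The disjointification in Proposition~\ref{prop:assemble} and the gliding hump in Section~\ref{sec:Lq} go back to Kadec--Pe\l czy\'nski and Bessaga--Pe\l czy\'nski; see \cite{AK}. Lemma~\ref{lem:block} uses the logarithmic singularity that disproves the critical Sobolev embedding into $L_\infty$.

\section{Preliminaries and Notation}\label{sec:prelim}

All spaces are real Banach spaces. The closed and open unit balls of $Y$ are $B_Y$ and $B_Y^\circ$, and $\mathcal L(Z,Y)$ is the space of bounded operators. An \emph{ordering cone} is a closed convex pointed cone $Y_+\neq\{0\}$. It is \emph{generating} if $Y=Y_+-Y_+$ and \emph{solid} if it has interior points. Its dual cone is $Y_+^*$. A point $y_0$ is \emph{nondominated} by $A\subset Y$ if $A\cap(y_0-Y_+)\subset\{y_0\}$. It is \emph{minimal} if, in addition, $y_0\in A$.

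As in \cite{GM}, $P(Z,Y)$ denotes the set of maps $\Delta:Z\rightrightarrows Y$ with nonempty values whose graph is a closed convex cone. We put $\|\Delta\|=\sup_{z\in B_Z}\dist(0,\Delta(z))$.

A \emph{Lebesgue space of exponent} $p\in[1,\infty)$ is $\ell_p$ or $L_p=L_p[0,1]$ with its usual cone. In each of them we fix a strictly positive vector $u$ and a positive unit vector $v$ such that
\begin{equation}\label{eq:uv}
tv\not\le u\qquad\text{for every }t>0.
\end{equation}
For example, take $u=(4^{-i})$ and $v$ proportional to $(2^{-i})$, or take $u=1$ and $v$ unbounded.

We write $d^l$ for the $l$-th Fr\'echet derivative. A map is of class $C^s$, $s\ge0$, if it has $\lfloor s\rfloor$ continuous derivatives and, for noninteger $s$, the last one is locally H\"older with exponent $s-\lfloor s\rfloor$. The norm $\|\cdot\|_{C^s}$ is the sum of the corresponding global supremum norms and H\"older seminorm. The symbols $\lesssim$ and $O(\cdot)$ hide constants that do not depend on the running indices and variables.

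We use the following known facts.
\begin{itemize}
\item[(F1)] If $Y_+$ is generating, then each $y\in Y$ admits $y^\sharp\in Y_+$ with $\pm y\le y^\sharp$ and $\|y^\sharp\|\lesssim\|y\|$ \cite{Ando}.
\item[(F2)] Every $\Delta\in P(Z,Y)$ satisfies $\|\Delta\|<\infty$ \cite[Theorem~2.2.6]{AF}.
\item[(F3)] If a closed convex subset of $E\times Y$ has bounded projection on $E$, then its projection $H$ on $Y$ satisfies $\inte\cl H=\inte H$ \cite[Lemma~1]{Rob}.
\item[(F4)] Every separable Banach space is isometric to a quotient of $\ell_1$. Operators defined on $\ell_1$ lift through any surjective operator, with a loss in norm that depends only on the surjection. If $2\le p\le q<\infty$, then $\ell_p$ and $L_p$ are quotients of $L_q$. If $1<q<\infty$, then $L_q$ has cotype $\max\{2,q\}$ and the Haar system is an unconditional basis of it. See \cite{AK}.
\end{itemize}
We also need an elementary estimate. If $r>0$ is not an integer, then
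\begin{equation}\label{eq:sum}
\|d^lT_j\|_\infty\lesssim2^{j(l-r)}\quad(0\le l\le\lfloor r\rfloor+1)
\qquad\Longrightarrow\qquad\Big\|\sum_{j=1}^JT_j\Big\|_{C^r}\lesssim1 .
\end{equation}
This holds because $\sum_j2^{j(\lfloor r\rfloor-r)}\min\{1,2^jt\}\lesssim t^{r-\lfloor r\rfloor}$ for $t>0$.

\section{The Optimization Problem and the Smoothness Thresholds}\label{sec:problem}

This section specifies the class of programs and states the main result. Given $\Omega\subset X$ and maps $f,g$ with values in $Y$ and $Z$, consider
\[
\text{Minimize }f(x)\quad\text{subject to }x\in\Omega,\ g(x)=0.\tag{$P$}
\]
Put $M=\Omega\cap g^{-1}(0)$ and $V(z)=f(\Omega\cap g^{-1}(z))$. The nondominated and minimal points of $(P)$ are those of $V(0)$.

\begin{definition}[{\cite[Definition~3.3]{GM}}]\label{def:mult}
Let $y_0$ be a nondominated point of $(P)$. A process $\Delta\in P(Z,Y)$ is a \emph{multiplier at $y_0$} if $y_0$ is nondominated by $\bigcup_{x\in\Omega}\big(f(x)+\Delta(g(x))\big)$.
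\end{definition}

Since $0\in\Delta(0)$, a minimal point remains minimal after this penalization.

\begin{assumption}\label{ass}
Let $k\ge1$ be an integer.
\begin{itemize}
\item[(a)] The set $\Omega$ is bounded, $f$ and $g$ are $C^1$ on an open set containing $\Omega$, and $f$ is Lipschitz on $\Omega$.
\item[(b)] The set $M$ is nonempty and compact. For $x\in M$, the operator $g'(x)$ is onto and its kernel has dimension $k$.
\item[(c)] There is $\kappa>0$ such that $\dist(x,M)\le\kappa\|g(x)\|$ for all $x\in\Omega$.
\end{itemize}
\end{assumption}

With $L=\kappa\operatorname{Lip}(f)$, these conditions give
\begin{equation}\label{eq:lip}
V(z)\subset V(0)+L\|z\|B_Y\qquad(z\in Z),
\end{equation}
which is the Lipschitz hypothesis of \cite{GM}. They also make $g^{-1}(0)$ a $k$-dimensional $C^1$ manifold near $M$.

\begin{definition}
A program that satisfies Assumption~\ref{ass} is \emph{regular of dimension $k$}. It has \emph{order} $s\ge0$ if, near each point of $M$, the manifold $g^{-1}(0)$ has a $C^1$ parametrization $\gamma$ such that $f'\circ\gamma$ and $g'\circ\gamma$ are of class $C^s$ for the operator norms.
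\end{definition}

Every regular program has order $0$. If $f$ and $g$ are $C^{1+s}$, the implicit function theorem gives $\gamma\in C^{1+\lfloor s\rfloor}$, so the program has order $s$.

We say that an ordered space $Y$ has \emph{property $\mathrm M(k,s)$} if, for all $X$ and $Z$, every regular program of dimension $k$ and order $s$ with values in $Y$ has a multiplier at each nondominated point.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $s\ge0$.
\begin{itemize}
\item[(i)] A Lebesgue space of exponent $p\in(1,\infty)$ has property $\mathrm M(k,s)$ if and only if $s>k/p$.
\item[(ii)] The spaces $\ell_1$ and $L_1$ have property $\mathrm M(k,s)$.
\item[(iii)] All Banach spaces with a generating ordering cone have property $\mathrm M(k,s)$ if and only if $s\ge k$. The same equivalence holds for generating ordering cones with a bounded base.
\end{itemize}
\end{theorem}

The proof also gives the following statement about smoothness in all variables.

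\begin{corollary}\label{cor:joint}
Let $Y$ be a Lebesgue space of exponent $p\in[2,\infty)$, and let $r\ge1$. Every regular program of dimension $k$ with $C^r$ data and values in $Y$ has a multiplier at each nondominated point if and only if $r>1+k/p$.
\end{corollary}

Both proofs are completed at the end of Section~\ref{sec:counter}.

The multipliers of \cite{GM} belong to a family $\Gamma_{y_0}$. Its members have a graph with nonempty core, and they satisfy $Y_+\subset\Delta(0)$ and $(y_0-V(0))\cap\Delta(0)\subset\{0\}$. The next example shows that smoothness cannot produce multipliers of this special kind. This is why we work with Definition~\ref{def:mult} itself.

\begin{example}
Let $Y$ be a Lebesgue space, $\Omega=[-1,1]^2$, $f(w,z)=w^2v-wu$ and $g(w,z)=z$. This program is regular of every order, and $0$ is minimal by \eqref{eq:uv}. Suppose that $\Delta\in\Gamma_0$. By Baire's theorem its graph has an interior point. Adding a suitable element of the graph, we obtain an interior point $(0,e)$. Since $e\wedge Ru\to e$ as $R\to\infty$ and $Y_+\subset\Delta(0)$, we get $u\in\inte\Delta(0)$. Thus $0\ne-f(w,0)=w(u-wv)\in\Delta(0)$ for small $w>0$, a contradiction. Hence $\Gamma_0=\varnothing$.
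\end{example}

\section{Existence of Multipliers under Smoothness Conditions}\label{sec:existence}

Here we prove the sufficiency assertions of Theorem~\ref{thm:main}. We expand the objective to first order in the constraint residual and reduce the problem to a condition on the linear terms. We then verify that condition for each type of cone.

\begin{theorem}\label{thm:exist}
Let $(P)$ be regular of dimension $k$ and order $s$, and let $y_0$ be a nondominated point. There is a multiplier at $y_0$ with $\Delta(0)=Y_+$ in each of the following cases:
\begin{itemize}
\item[(i)] $Y$ is a Lebesgue space of exponent $p\in(1,\infty)$ and $s>k/p$;
\item[(ii)] $Y=\ell_1$ or $Y=L_1$;
\item[(iii)] $Y_+$ is generating and $s\ge k$.
\end{itemize}
\end{theorem}

The program and the point $y_0$ are fixed throughout this section. The proof uses three auxiliary results.

\begin{lemma}\label{lem:exp}
There are a compact set $K\subset Y$, a set $\cD\subset\mathcal L(Z,Y)$, and a bounded function $\omega\ge0$ with $\omega(t)\to0$ as $t\to0$, such that
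\[
f(x)\in K+\cD z+\omega(\|z\|)\|z\|B_Y\qquad(x\in\Omega,\ z=g(x)).
\]
The set $\cD$ is a finite union of sets $D([0,1]^k)$, where each $D$ is of class $C^s$ near $[0,1]^k$.
\end{lemma}

\begin{proof}
For $x_0\in M$, choose $\Pi\in\mathcal L(X,\R^k)$ injective on $\ker g'(x_0)$. The operator $(g'(x),\Pi):X\to Z\times\R^k$ is invertible for $x$ near $x_0$. After restricting and rescaling $\gamma$, we may assume that it is defined near $[0,1]^k$, that this operator is invertible along $\gamma$, and that $\gamma([0,1]^k)$ is a neighborhood of $x_0$ in $g^{-1}(0)$. The identity
\[
f'(\gamma(w))=D(w)g'(\gamma(w))+N(w)\Pi
\]
then defines operator-valued maps $D$ and $N$ of class $C^s$. Cover $M$ by finitely many such charts. Let $\cD$ collect the operators $D(w)$. Let $K$ collect the points $f(\gamma(w))+N(w)a$ with $w\in[0,1]^k$ and $\|a\|\le\|\Pi\|\operatorname{diam}\Omega$.

Given $x\in\Omega$, let $\bar x=\gamma(w)$ be a nearest point of $M$ and put $h=x-\bar x$. Then $\|h\|\le\kappa\|z\|$. The remainder has the two expressions
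\[
f(x)-f(\bar x)-N(w)\Pi h-D(w)z
=\big[f(x)-f(\bar x)-f'(\bar x)h\big]-D(w)\big[g(x)-g'(\bar x)h\big].
\]
The left side is $O(\|z\|)$ on $\Omega$. The right side is $o(\|z\|)$ uniformly, because $f'$ and $g'$ are continuous and $M$ is compact.
\end{proof}

The next result shows that one vector $e$ takes care of both the compact part and the remainder.

\begin{proposition}\label{prop:crit}
Let $Y_+$ be generating. Let $\lambda_m\in Y_+^*$ be unit functionals that tend to $0$ uniformly on $K-y_0$, and put
\[
\varphi_m(z)=\sup_{D\in\cD}|\lambda_m(Dz)|.
\]
Suppose that for every $z\in Z$ there is $y\in Y_+$ with $\lambda_m(y)\ge\varphi_m(z)$ for all $m$. Then, for a suitable $e\in Y_+$,
\[
\Delta(z)=\{y\in Y_+:\ \lambda_m(y)\ge\varphi_m(z)+\lambda_m(e)\|z\|\ \text{ for all }m\}
\]
is a multiplier at $y_0$, and $\Delta(0)=Y_+$.
\end{proposition}

\begin{proof}
Take $\omega_0>\sup\omega$ and put $\varepsilon_n=2^{-n}\omega_0$ for $n\ge0$. Choose $\infty=t_0>t_1>\cdots$, tending to $0$, with $\omega(t)\le\varepsilon_n$ for $t\le t_n$. Choose $m(n)$ so that $|\lambda_{m(n)}|\le\varepsilon_nt_{n+1}$ on $K-y_0$. By (F1) there is a bounded sequence $e_n\in Y_+$ with $\lambda_{m(n)}(e_n)\ge1$. Set $e=3\sum_n\varepsilon_ne_n$.

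Each $\varphi_m$ is a continuous seminorm, so $\Gph\Delta$ is a closed convex cone. If $y$ is as in the hypothesis, then $y+\|z\|e\in\Delta(z)$. Hence $\Delta\in P(Z,Y)$. Clearly $\Delta(0)=Y_+$, and $y_0$ is nondominated by $V(0)+Y_+$ because $Y_+$ is pointed.

Now let $x\in\Omega$, $z=g(x)\ne0$ and $y\in\Delta(z)$. Choose $n$ with $t_{n+1}<\|z\|\le t_n$, and write $m=m(n)$. Lemma~\ref{lem:exp} gives
\[
\lambda_m(f(x)+y-y_0)\ge-\varepsilon_nt_{n+1}-\varphi_m(z)-\varepsilon_n\|z\|+\varphi_m(z)+3\varepsilon_n\|z\|>0 .
\]
Therefore $f(x)+y\notin y_0-Y_+$.
\end{proof}

\begin{lemma}\label{lem:chain}
If $s>0$, there are finite sets $\cA_j$, $j\ge0$, of operators of norm at most $1$ such that $|\cA_j|\lesssim2^{jk}$ and
\[
\sup_{D\in\cD}|\lambda(Dz)|\lesssim\sum_{j\ge0}2^{-js}\max_{A\in\cA_j}|\lambda(Az)|\qquad(\lambda\in Y^*,\ z\in Z).
\]
\end{lemma}

\begin{proof}
It suffices to treat one chart. For a dyadic cube $Q\subset[0,1]^k$ of side $2^{-j}$, let $D_Q$ be the Taylor polynomial of $D$ of degree $\lceil s\rceil-1$ at the center of $Q$. Then $\|D-D_Q\|\lesssim2^{-js}$ on $Q$. Let $\widehat Q$ be the parent of $Q$, with $D_{\widehat Q}=0$ if $j=0$. The polynomial $D_Q-D_{\widehat Q}$ has norm at most $c2^{-js}$ on $Q$, for a constant $c$. By Lagrange interpolation on a fixed grid scaled to $Q$, its values on $Q$ are linear combinations, with bounded coefficients, of its values at a bounded number of nodes. Let $\cA_j$ consist of these nodal values divided by $c2^{-js}$. The estimate follows by writing $D(w)$ as a telescoping series along nested cubes that contain $w$.
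\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
(i) Take disjoint positive unit vectors $x_m\in Y$ and their norming functionals $\lambda_m$. Then $\sum_m|\lambda_m(y)|^p\le\|y\|^p$. In particular $\lambda_m\to0$ pointwise, and hence uniformly on compact sets. Bounding a maximum by an $\ell_p$-sum, we get
\begin{equation}\label{eq:level}
\Big(\sum_m\max_{A\in\cA_j}|\lambda_m(Az)|^p\Big)^{1/p}\le|\cA_j|^{1/p}\|z\|\lesssim2^{jk/p}\|z\|.
\end{equation}
Since $s>k/p$, Lemma~\ref{lem:chain} shows that $(\varphi_m(z))_m\in\ell_p$. Proposition~\ref{prop:crit} applies with $y=\sum_m\varphi_m(z)x_m$.

(ii) Let $E_m=\{m,m+1,\dots\}$ for $\ell_1$ and $E_m=[0,2^{-m}]$ for $L_1$. Put $\lambda_m(y)=\int_{E_m}y$. Again $\lambda_m\to0$ uniformly on compact sets. As $\cD z$ is compact, the numbers $a_m=\sup_{n\ge m}\varphi_n(z)$ decrease to $0$. Take positive unit vectors $x_m$ supported in $E_m$, and set $y=\sum_m(a_m-a_{m+1})x_m$. The sets $E_m$ are nested, so $\lambda_m(y)\ge a_m\ge\varphi_m(z)$. Proposition~\ref{prop:crit} applies.

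(iii) Suppose first that $Y_+$ is solid. Choose $e$ with $e+(L+1)B_Y\subset Y_+$, and put $\Delta(z)=\|z\|e+Y_+$. By \eqref{eq:lip}, $V(z)+\Delta(z)\subset V(0)+Y_+$, so $\Delta$ is a multiplier.

Suppose now that $Y_+$ is not solid. Given $\varepsilon>0$, take a finite $\varepsilon$-net $(y_i)$ of $K-y_0$ and put $b=\sum_iy_i^\sharp$. Some point at distance less than $\varepsilon$ from $b$ lies outside $Y_+$. Separating it from $Y_+$ gives a unit functional $\lambda\in Y_+^*$ with $\lambda(b)<\varepsilon$. Thus $|\lambda|\le2\varepsilon$ on $K-y_0$. Letting $\varepsilon\to0$ provides the sequence $(\lambda_m)$.

It remains to find, for each $z$, a vector $y\in Y_+$ with $\pm Dz\le y$ for all $D\in\cD$. Again it suffices to treat one chart. The map $\psi=D(\cdot)z$ is $C^k$. The fundamental theorem of calculus, applied in each variable, gives
\[
\psi(w)=\sum_{\alpha\subset\{1,\dots,k\}}\ \int_{\prod_{i\in\alpha}[0,w_i]}\psi_\alpha .
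\]
Here $\psi_\alpha$ is obtained by differentiating once in each variable of $\alpha$ and setting the other variables equal to $0$. The term for $\alpha=\varnothing$ is $\psi(0)$. Each $\psi_\alpha$ is continuous, so it is a series of step functions with summable supremum norms. Applying (F1) to their values gives a Bochner integrable map $\psi_\alpha^\sharp:[0,1]^\alpha\to Y_+$ with $\pm\psi_\alpha\le\psi_\alpha^\sharp$. The vector $y=\sum_\alpha\int_{[0,1]^\alpha}\psi_\alpha^\sharp$ has the required property.
\end{proof}

\section{Programs without Multipliers at the Critical Order}\label{sec:counter}

We now show that cases (i) and (iii) of Theorem~\ref{thm:exist} cannot be improved. Throughout this section, $Y$ is a Lebesgue space of exponent $p\in(1,\infty)$. We also consider
\[
\widetilde Y=Y\oplus_1\R,\qquad\widetilde Y_+=\{(y,t):y\ge0,\ t\ge\|y\|\}.
\]
This is a generating ordering cone, and its section at $t=1$ is a bounded base. All our examples have the form
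\begin{equation}\label{eq:form}
X=\R^k\times Z,\qquad\Omega=[-1,1]^k\times B_Z^\circ,\qquad g(w,z)=z.
\end{equation}

\begin{theorem}\label{thm:counter}
Let $k\ge1$ and $Z=\ell_1$. There is a regular program of the form \eqref{eq:form}, of order $k/p$ and with values in $Y$, that has no multiplier at its minimal point $0$. There is also such a program with values in $\widetilde Y$. If $p\ge2$, both objectives are of class $C^{1+k/p}$ on $X$.
\end{theorem}

The objective will take the value $0$ on a convergent sequence of feasible points. Each of these points imposes a linear inequality on any multiplier. We will arrange that finitely many of these inequalities involve disjoint parts of $Y$, so that their costs add in the $\ell_p$-norm. The next definition describes the pieces that make the total cost unbounded.

\begin{definition}\label{def:block}
Fix $s>0$ and $Z$. A \emph{block} consists of a $C^1$ map $T:\R^k\times Z\to Y$, a $C^s$ map $D:\R^k\to\mathcal L(Z,Y)$, a finite set $S\subset[0,1]^k$ and a number $a>0$ with the following properties.
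\begin{itemize}
\item[(a)] $T(w,z)=0$ if $w\notin[-1,2]^k$, and $T(w,z)=D(w)z$ for all $w$ and all $z$ in some ball around $0$.
\item[(b)] $\|T\|_{C^1}\le1$ and $\|D\|_{C^s}\le1$.
\item[(c)] For every family $(x_w)_{w\in S}$ of disjoint positive unit vectors of $Y$, there is $z\in B_Z$ with $D(w)z\ge ax_w$ for all $w\in S$.
\end{itemize}
The \emph{gain} of the block is $a|S|^{1/p}$. The block is \emph{smooth} if also $\|T\|_{C^{1+s}}\le1$.
\end{definition}

Theorem~\ref{thm:counter} is the combination of the next two results.

\begin{proposition}\label{prop:assemble}
Suppose that there are blocks of arbitrarily large gain. Then there are regular programs of the form \eqref{eq:form} and of order $s$, one with values in $Y$ and one with values in $\widetilde Y$, that have no multiplier at their minimal point $0$. If the blocks are smooth, the objectives are of class $C^{1+s}$.
\end{proposition}

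\begin{proof}
\emph{Step 1: the program.} Choose disjoint cubes $w^i+\rho_i[-1,2]^k\subset(0,1)^k$, $i\ge1$, that converge to the origin. Put $\theta_i=2^{-i}\rho_i^{1+s}$, and take blocks $T_i$ of gain at least $i/\theta_i$. Define
\[
T(w,z)=\sum_i\theta_iT_i\big((w-w^i)/\rho_i,\,z\big),\qquad D(w)=\partial_zT(w,0).
\]
The series converges in the $C^1$ norm, and in the $C^{1+s}$ norm for smooth blocks. The corresponding series for $D$ converges in the $C^s$ norm, and $\|D\|_{C^s}\le1$. Let $S_i$ be the image of the finite set of the $i$-th block in the $i$-th cube. Condition (c) of Definition~\ref{def:block} holds for $D$ and $S_i$, with a number $a_i$ such that
\begin{equation}\label{eq:gain}
a_i|S_i|^{1/p}\ge i.
\end{equation}

The set $\{0\}\cup\bigcup_iS_i$ is closed, so it is the zero set of a $C^\infty$ function $\beta:\R^k\to[0,1]$. With $\tau=\beta^2$, define
\[
f(w,z)=\tau(w)^2v-\tau(w)u-T(w,z).
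\]
Assumption~\ref{ass} holds with $\kappa=1$. Since $T(w,0)=0$ and $D$ is $C^s$, the program has order $s$. By \eqref{eq:uv}, $f(w,0)\le0$ holds exactly when $\tau(w)=0$, and then $f(w,0)=0$. Thus $0$ is minimal.

Suppose that $\Delta$ is a multiplier at $0$. Using (F2), fix $R>\|\Delta\|$ and put $\mathcal G=\Gph\Delta\cap(B_Z\times RB_Y)$.

\emph{Step 2: approximate separation.} Fix $\bar w\in S_i$. Let $w\ne\bar w$ be so close to $\bar w$ that $\tau=\tau(w)\in(0,1)$ and $T(w,\tau z)=\tau D(w)z$ for all $z\in B_Z$. Consider the convex set
\[
H=\{y-D(w)z-\theta u+c:\ (z,y)\in\mathcal G,\ 0\le\theta\le\tfrac12,\ c\in Y_+\}.
\]
If $-\tau v\in H$, then the corresponding $z,y,\theta,c$ satisfy
\begin{equation}\label{eq:viol}
f(w,\tau z)+\tau y=-\tau\big(c+(1-\theta)u\big)\in-Y_+\setminus\{0\}.
\end{equation}
This is impossible, because $\tau y\in\Delta(\tau z)$. Hence $-\tau v\notin H$.

The set $H$ is the projection on $Y$ of the closed convex set
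\[
\{((z,y,\theta),h):\ (z,y)\in\mathcal G,\ 0\le\theta\le\tfrac12,\ h\ge y-D(w)z-\theta u\},
\]
whose other projection is bounded. By (F3), $-\tau v\notin\inte\cl H$. So some point of norm less than $2\tau$ lies outside $\cl H$. Separation gives a unit functional $\lambda$ with $\lambda\ge-2\tau$ on $H$. It follows that
\begin{equation}\label{eq:sep}
\lambda\ge0,\qquad\lambda(u)\le4\tau,\qquad\lambda(y)\ge\lambda(D(w)z)-2\tau\quad\text{for all }(z,y)\in\mathcal G.
\end{equation}

Now let $w\to\bar w$, and regard these functionals as functions in $Y^*$. Since $\lambda(u)\to0$ and $u$ is strictly positive, some sequence of them tends to $0$ almost everywhere. Along that sequence, $\|\lambda\wedge\lambda'\|\to0$ for every fixed $\lambda'\in Y_+^*$, by dominated convergence. This uses $p>1$.

\emph{Step 3: disjoint functionals.} Fix $i$ and $\varepsilon\in(0,1)$. Apply Step~2 to the points of $S_i$ one after another, and use the continuity of $D$. We obtain positive unit functionals $\lambda_w$, $w\in S_i$, such that
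\[
\lambda_w(y)\ge\lambda_w(D(w)z)-\varepsilon\ \text{ on }\mathcal G,\qquad
\|\lambda_w\wedge\lambda_{w'}\|\le\varepsilon/|S_i|\quad(w\ne w').
\]
Partition the underlying measure space into sets $E_w$ such that $\lambda_w$ is the largest of these functions on $E_w$. Put $\mu_w=\lambda_w\one_{E_w}$. Then $0\le\lambda_w-\mu_w\le\sum_{w'\ne w}\lambda_w\wedge\lambda_{w'}$, so $\|\lambda_w-\mu_w\|\le\varepsilon$.

Let $x_w$ be the positive unit vector that norms $\mu_w$. It is supported in $E_w$. Take $z$ from condition (c), and take $y\in\Delta(z)$ with $\|y\|\le R$. For every $w\in S_i$,
\[
\mu_w(y)\ge\mu_w(D(w)z)-\varepsilon(R+2)\ge(1-\varepsilon)a_i-\varepsilon(R+2).
\]
On the other hand, disjointness gives $\sum_w|\mu_w(y)|^p\le\|y\|^p\le R^p$. Letting $\varepsilon\to0$, we find $a_i|S_i|^{1/p}\le R$. This contradicts \eqref{eq:gain} for $i>R$.

\emph{Step 4: the cone with a bounded base.} Take the objective $\widetilde f(w,z)=(f(w,z),-\beta(w))$. It has the same smoothness as $f$, and $0$ is again minimal. Suppose that $\widetilde\Delta$ is a multiplier at $0$, and let $R>\|\widetilde\Delta\|$. Define $H\subset Y$ by the same formula, with $(z,y,t)$ ranging over $\Gph\widetilde\Delta\cap(B_Z\times RB_{\widetilde Y})$.

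If $-\tau v\in H$, the first component of $\widetilde f(w,\tau z)+\tau(y,t)$ is the vector in \eqref{eq:viol}. Its norm is at most $\tau(R+2+\|u\|)$. The second component is at most $-\sqrt\tau+\tau R$. For small $\tau$ the pair therefore lies in $-\widetilde Y_+\setminus\{0\}$, which is impossible. So (F3) gives \eqref{eq:sep} for all these triples, and Step~3 applies unchanged.
\end{proof}

\begin{lemma}\label{lem:block}
For $Z=\ell_1$ and $s=k/p$ there are blocks of arbitrarily large gain. If $p\ge2$, they can be chosen smooth.
\end{lemma}

\begin{proof}
Put $r=1+s$ and fix $J\ge1$. No implied constant below depends on $J$. Let $\cQ_j$ be the family of closed dyadic subcubes of $[0,1]^k$ of side $2^{-j}$. We call $j=j(Q)$ the level of $Q\in\cQ_j$. All cubes below have levels $1,\dots,J$, and $cQ$ denotes the concentric dilate of $Q$.

Let $b_Q\ge0$ be translates and dilates of one $C^\infty$ function, equal to $1$ on $Q$ and supported in $2Q$. Then $\|d^lb_Q\|_\infty\lesssim2^{jl}$. A point lies in $2Q$ for at most $3^k$ cubes of each level. Fix also a $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$.

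\emph{Step 1: the linear part.} Let $E\subset L_p([0,1]^k)$ be the span of the functions $\one_Q$. The space $\mathcal L(E,Y)$ is separable. By (F4) there is a linear map $z\mapsto U_z$ from $\ell_1$ to $\mathcal L(E,Y)$, of norm at most $2$, that maps $B_{\ell_1}$ onto a set containing the unit ball. Put
\[
A_Qz=U_z\one_Q,\qquad D(w)=\sum_Qb_Q(w)A_Q .
\]
Since $\|\one_Q\|_p=2^{-js}$, we have $\|A_Q\|\le2\cdot2^{-js}$.

Let $S$ be the set of centers $w_Q$ of the cubes $Q\in\cQ_J$. Given disjoint positive unit vectors $x_Q$, $Q\in\cQ_J$, the assignment $\one_Q\mapsto2^{-Js}x_Q$ defines a positive isometry of $E$ into $Y$. It equals $U_z$ for some $z\in B_{\ell_1}$. Each $Q\in\cQ_J$ is contained in one cube of every level, so
\begin{equation}\label{eq:J}
D(w_Q)z\ge\sum_{Q'\supset Q}U_z\one_{Q'}\ge J2^{-Js}x_Q .
\end{equation}
Thus condition (c) holds with $a|S|^{1/p}=J$. It remains to find a map $T$ for which the norms in Definition~\ref{def:block} are $o(J)$.

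\emph{Step 2: the cutoff.} If $p\ge2$, fix an even integer $n>\max\{p,r+1\}$ and a surjection of $L_n$ onto $Y$. By (F4), $A_Q$ lifts to an operator $\widehat A_Q:\ell_1\to L_n$ with $\|\widehat A_Q\|\lesssim2^{-js}$. Put $l_0=\lfloor r\rfloor+1$. If $p<2$, put instead $n=2$, $\widehat A_Q=A_Q$ and $l_0=1$. In both cases $l_0\le n-1$.

Set $t_Q(z)=2^{jr}\|\widehat A_Qz\|$. The $n$-th power of the norm of $L_n$ is a homogeneous polynomial, and the square of the norm of $Y$ is $C^1$. Hence, in both cases,
\begin{equation}\label{eq:t}
\|A_Qz\|\lesssim2^{-jr}t_Q(z),\qquad\|d^l(t_Q^n)(z)\|\lesssim2^{jl}t_Q(z)^{n-l}\quad(1\le l\le l_0).
\end{equation}

Write $Q'\succeq Q$ if $4Q'\supset4Q$. This relation is reflexive and transitive, and it implies $j(Q')\le j(Q)$. For fixed $Q$ it holds for at most $5^k$ cubes $Q'$ of each level. Define
\[
\sigma_Q=\sum_{Q'\succeq Q}t_{Q'}^n,\qquad\eta_Q=\sum_{Q'\succeq Q}2^{j(Q')-j(Q)}t_{Q'},
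\]
\[
T_Q(w,z)=b_Q(w)\,\chi(\sigma_Q(z))\,A_Qz,\qquad T=\sum_QT_Q .
\]
Condition (a) of Definition~\ref{def:block} is clear.

\emph{Step 3: one cube.} Fix $(w,z)$. Call $Q$ \emph{active} if $w\in2Q$ and $\sigma_Q(z)\le1$. If $Q$ is not active, then $T_Q$ vanishes near $(w,z)$. If $Q$ is active, then $t_{Q'}\le1$ for all $Q'\succeq Q$, so $t_Q\le\eta_Q\lesssim1$. By \eqref{eq:t} and the chain rule,
\[
\|d^l\sigma_Q\|\lesssim2^{jl}\eta_Q,\qquad\|d^l(\chi\circ\sigma_Q)\|\lesssim2^{jl}\eta_Q\qquad(1\le l\le l_0).
\]
For unit vectors $h_i=(w_i,z_i)$ and $1\le l\le l_0$, Leibniz's rule gives
\begin{equation}\label{eq:leib}
d^lT_Q[h_1,\dots,h_l]=\chi(\sigma_Q(z))\sum_{i=1}^ld^{l-1}b_Q(w)[(w_m)_{m\ne i}]\,A_Qz_i+O\big(2^{j(l-r)}\eta_Q\big).
\end{equation}
Indeed, every term that is not displayed contains the factor $A_Qz$ or a derivative of $\chi\circ\sigma_Q$. The displayed terms are $O(2^{j(l-r)})$. Together with \eqref{eq:t}, this yields
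\[
\|d^lT_Q\|_\infty\lesssim2^{j(l-r)}\quad(0\le l\le l_0).
\]
We also have $\|d^l(b_QA_Q)\|_\infty\lesssim2^{j(l-s)}$ for every $l$. By bounded overlap, the sums over each level satisfy the same bounds.

In particular, $\|T\|_{C^1}\lesssim1$. If $s$ is not an integer, then \eqref{eq:sum} gives $\|D\|_{C^s}\lesssim1$ and, for $p\ge2$, $\|T\|_{C^r}\lesssim1$.

\emph{Step 4: integer $s$.} The lower derivatives are bounded by geometric series. Only $d^sD$ and, for $p\ge2$, $d^rT$ remain. Consider the function
\[
\Phi_w=\sum_{Q:\,w\in2Q}2^{j(Q)s}\one_Q .
\]
If $\xi\in Q$ and $w\in2Q$, then $|\xi-w|\lesssim2^{-j(Q)}$. Hence $\Phi_w(\xi)\lesssim\min\{2^{Js},|\xi-w|^{-s}\}$. Since $sp=k$, integration gives $\|\Phi_w\|_p\lesssim J^{1/p}$.

Evaluated at unit vectors, $d^sD(w)$ has the form $U_\zeta\psi$, with $\|\zeta\|\le1$, $\psi\in E$ and $|\psi|\lesssim\Phi_w$. For $l=r$ and each $i$, the same is true of the sum over $Q$ of the $i$-th displayed term in \eqref{eq:leib}. All these vectors are therefore $O(J^{1/p})$.

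The remaining part of $d^rT$ is bounded by a multiple of $\sum_{Q\text{ active}}\eta_Q$. If there are active cubes, let $Q_*$ be one of the largest level $j_*$. The active cubes of levels $j_*-1$ and $j_*$ contribute $O(1)$. Let $Q$ be active of level $j\le j_*-2$. In the maximum norm, every point of $4Q_*$ is within $3\cdot2^{-j_*}\le2^{-j}$ of $w$, and $w$ is within $2^{-j}$ of the center of $Q$. Thus $Q\succeq Q_*$.

By transitivity, every cube $Q'$ that occurs in $\eta_Q$ also satisfies $Q'\succeq Q_*$. Summing the geometric weights and applying H\"older's inequality, we obtain
\[
\sum_{Q\text{ active}}\eta_Q\lesssim1+\sum_{Q'\succeq Q_*}t_{Q'}\lesssim1+J^{1-1/n}\sigma_{Q_*}^{1/n}\lesssim J^{1-1/n}.
\]

In all cases, the required norms are at most $cJ^\vartheta$, where $\vartheta=\max\{1/p,1-1/n\}<1$ and $c$ does not depend on $J$. Divide $T$ and $D$ by $cJ^\vartheta$. By \eqref{eq:J}, the result is a block of gain $J^{1-\vartheta}/c$, and it is smooth if $p\ge2$.
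\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:joint}]
All sufficiency assertions follow from Theorem~\ref{thm:exist}. A program of order $k/p$ has every smaller order, so Theorem~\ref{thm:counter} gives necessity in (i). Its last assertion gives necessity in the corollary. If $s<k$, choose $p\in(1,\infty)$ with $k/p\ge s$. The program with values in $\widetilde Y$ then gives necessity in both statements of (iii).
\end{proof}

\section{An Application to Constraints with Values in \texorpdfstring{$L_q$}{Lq}}\label{sec:Lq}

Theorem~\ref{thm:main} concerns the worst constraint space. We now fix $Z=L_q$ and show that the critical order depends on $q$. In particular, multipliers can fail to exist when all the spaces are uniformly convex.

\begin{theorem}\label{thm:Lq}
Let $Y$ be a Lebesgue space of exponent $p\in[2,\infty)$, let $Z=L_q$ with $1<q<\infty$, and put
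\[
s_*=k\max\Big\{0,\frac1p-\frac1q\Big\}.
\]
\begin{itemize}
\item[(i)] If $s>s_*$, every regular program of dimension $k$ and order $s$ with these spaces $Y$ and $Z$ has a multiplier at each nondominated point.
\item[(ii)] If $0\le s<s_*$, some such program has a minimal point with no multiplier.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We improve \eqref{eq:level} by passing to a subsequence of $(\lambda_m)$. Let $P_I$ be the projection of $L_q$ onto the Haar functions with indices in $I$. These projections are uniformly bounded. For every $A\in\mathcal L(Z,Y)$, the functionals $A^*\lambda_m$ tend to $0$ pointwise. The Haar system is also a basis of $L_q^*$. We can therefore choose a subsequence and successive finite intervals $I_m$ such that
\[
\|A^*\lambda_m-P_{I_m}^*A^*\lambda_m\|\le2^{-m}\qquad(A\in\cA_0\cup\dots\cup\cA_m).
\]

Fix $j$ and $z$. Split the indices $m\ge j$ into sets $N_A$, $A\in\cA_j$, according to which operator maximizes $|\lambda_m(Az)|$. Put $I(A)=\bigcup_{m\in N_A}I_m$ and $z_A=P_{I(A)}z$. For $m\in N_A$ we have $P_{I_m}(z-z_A)=0$, and so
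\[
|\lambda_m(Az)-\lambda_m(Az_A)|\lesssim2^{-m}\|z\|.
\]
With $\bar q=\max\{p,q\}\ge2$, cotype and unconditionality give $\sum_A\|z_A\|^{\bar q}\lesssim\|z\|^{\bar q}$. By H\"older's inequality,
\[
\Big(\sum_m\max_{A\in\cA_j}|\lambda_m(Az)|^p\Big)^{1/p}
\lesssim(j+1)\|z\|+\Big(\sum_A\|z_A\|^p\Big)^{1/p}
\lesssim\big(j+1+2^{js_*}\big)\|z\|.
\]
Since $s>s_*$, Lemma~\ref{lem:chain} gives $(\varphi_m(z))_m\in\ell_p$. We conclude as in Theorem~\ref{thm:exist}(i).

(ii) Here $q>p$, and we may assume that $s>0$. By (F4) there is $\pi\in\mathcal L(L_q,Y)$ with $\pi(B_{L_q})\supset B_Y$. Put $N=2^{Jk}$. Identify $L_q$ isometrically with the $\ell_q$-sum of $N$ copies of itself, and write $z=(z_Q)_{Q\in\cQ_J}$. With $b_Q$ and $\chi$ as in Lemma~\ref{lem:block}, set
\[
T(w,z)=2^{-Js}\sum_{Q\in\cQ_J}b_Q(w)\,\chi\big(4^J\|\pi z_Q\|^2\big)\,\pi z_Q,\qquad
D(w)z=2^{-Js}\sum_{Q\in\cQ_J}b_Q(w)\,\pi z_Q .
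\]
The cutoff restricts $\|\pi z_Q\|$ to at most $2^{-J}$, and the supports of the $b_Q$ have bounded overlap. Hence $\|T\|_{C^1}\lesssim1$ and $\|D\|_{C^s}\lesssim1$.

Given positive unit vectors $x_Q$, choose $z_Q$ with $\|z_Q\|\le N^{-1/q}$ and $\pi z_Q=N^{-1/q}x_Q$. Then $\|z\|\le1$ and $D(w_Q)z\ge2^{-Js}N^{-1/q}x_Q$. After division by a constant, we obtain a block whose gain is a fixed multiple of $2^{J(s_*-s)}$. Proposition~\ref{prop:assemble} completes the proof.
\end{proof}

\begin{remark}
Two questions are not decided here. One is the endpoint $s=s_*$ in Theorem~\ref{thm:Lq}. The other is whether Corollary~\ref{cor:joint} extends to $1<p<2$. In that range, $C^r$ data with $r>1+k/p$ suffice, and the order $k/p$ along the constraint manifold is exactly critical. We have not shown, however, that the counterexample can be made $C^{1+k/p}$ in all variables.
\end{remark}

\end{document}
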